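# Chase Length under Cyclic Matching Dependencies: Polynomial Bounds and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching dependencies (MDs) are enforced by a chase that may overwrite a value many times. We ask how many steps are needed to reach a minimally resolved instance (MRI). We consider the simple-cycle sets of Gardezi and Bertossi, with equality over an infinite domain as the similarity and with pairwise disjoint right-hand sides. The *guard* of an MD is the set of unchangeable attributes on its left-hand side.

If one guard contains all the others, every chase can be replaced by one of polynomial length with the same result. If the guards are *split*, for example when two guard attributes never occur in the same MD, an MRI may need exponentially many steps. Resolved query answering is then PSPACE-complete in data, already for a single atom.

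These cases are exhaustive for cycles of two or three MDs, and for cycles of any length with at most one attribute per guard. For these we obtain a trichotomy for the atomic query: PTIME, $\Theta_2^p$-complete, or PSPACE-complete. Some other cycles of four or more MDs remain unclassified.

## 1. Introduction

A matching dependency requires two tuples that are similar on some attributes to be made equal on others [2]. In the semantics of [4], any common value may be chosen, and the MDs are applied repeatedly until the instance is stable. The stable results closest to the original instance are its *minimally resolved instances*. The *resolved answers* to a query are those that hold in every MRI.

This definition charges only for the difference between the first and the last instance. A value that is overwritten and later restored costs nothing. Update repairs for functional dependencies [6] also measure only the final difference, but they need not be reachable by any process. For MDs, reachability is part of the definition. This raises the question studied here: *how long may a chase have to run in order to reach an MRI?*

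For strongly acyclic sets of MDs, the length of the chase is bounded independently of the data, which gives a $\Pi_2^p$ upper bound for resolved query answering [1, 4]. For cyclic sets there are infinite chases [1], and this argument is unavailable. Better upper bounds are listed as an open problem in [1].

Cycles have nevertheless been regarded as a source of tractability. Gardezi and Bertossi [3] introduced the *simple-cycle* sets, observed that an equality between two tuples travels around the cycle, and stated that these sets are tractable. Their definition allows unchangeable attributes on the left-hand sides. Such attributes can stop an equality on its way, and we show that the resulting behavior can be as complex as polynomial-space computation.

All our results concern simple cycles with equality over an infinite domain and pairwise disjoint right-hand sides. The contributions are as follows:

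1. If one guard contains all the others, we shorten every chase to $O(n^{2k+1})$ steps, for $n$ tuples and $k$ MDs, without changing its result. Resolved answers to first-order queries are then decidable in $\Theta_2^p=\mathrm{P}^{\mathrm{NP}[\log]}$.

2. If the guards are split, we construct MRIs that need exponentially many steps, and prove that resolved query answering is PSPACE-complete in data. Two MDs on four attributes suffice.

3. We obtain a trichotomy for the atomic query under all cycles of these two kinds. They include every cycle of two or three MDs. For two MDs, the three cases are those of equal, properly nested, and incomparable guards.

In particular, the efficient rewriting of [3, Theorem 5] cannot cover all simple-cycle sets unless P = PSPACE. Cycles without guards, such as the examples in [3], are not affected.

Section 2 fixes the notation. Section 3 presents the two results on chase length, and Section 4 the classification. Section 5 describes what remains open. The proofs are in the appendix.

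## 2. Preliminaries

We consider one predicate $R$ over an infinite domain $U$. Tuples have identifiers that never change, and tuples with different identifiers may have the same values. An attribute is *changeable* if it occurs on the right-hand side (RHS) of an MD. We write $\bar A\to\bar B$ for the MD $R[\bar A]=R[\bar A]\to R[\bar B]\doteq R[\bar B]$.

**Definition 1.** An *equality cycle* is a set $M$ of $k\ge2$ MDs
$$m_i:\quad X_i,\,A_i\ \to\ A_{i+1},\,F_i\qquad(i\in\mathbb Z_k).$$
The $A_i$ are distinct attributes. Each $X_i$ is a set of unchangeable attributes, the *guard* of $m_i$. The $F_i$ are pairwise disjoint sets of further attributes, which occur on no left-hand side. Both $X_i$ and $F_i$ may be empty. □

These are the simple-cycle sets of [3] that have at least two MDs, use equality, and have disjoint RHSs.

Let $T$ be the set of tuple identifiers, and $n=|T|$. A *column* is a function $c:T\to U$, and $\ker c$ is the partition of $T$ by its values. The common refinement of two partitions is written $G\wedge H$.

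**Definition 2.** For a partition $G$ of $T$, a column $c'$ is a *$G$-update* of $c$ if $c'$ is constant on every block of $G$, and equals $c$ on every block where $c$ is constant. □

Let $\Gamma_i$ be the partition of $T$ by the values of $X_i$. The *blocks of $m_i$* in an instance are those of $\Gamma_i\wedge\ker A_i$. For equality cycles, the semantics of [3, 4] takes the following form.

- In a *step*, simultaneously for all $i$, each column in the RHS of $m_i$ is updated with respect to the current blocks of $m_i$. Other columns are unchanged. A *chase* is a sequence of steps.
- An instance is *stable* if each RHS column is constant on the blocks of its MD. A *resolved instance* of $D$ is a stable instance reached from $D$ by a chase.
- The *cost* of a resolved instance is the number of positions in which it differs from $D$. An *MRI* is a resolved instance of minimum cost.

For a fixed query $\mathcal Q$, the problem $RA_{\mathcal Q,M}$ asks, given $D$ and $\bar a$, whether $\mathcal Q[\bar a]$ holds in every MRI of $D$. We write $\mathcal Q_R$ for the atomic query $R(\bar x)$, with distinct free variables. Hardness refers to polynomial-time many-one reductions.

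The following *propagation* property is used throughout:

> **(P)** If two tuples agree on $X_i$ and $A_i$, they agree on $A_{i+1}$ after the next step.

**Example 1.** Consider the MDs $V,A\to B$ and $W,B\to A$, and the instance:

| | $V$ | $W$ | $A$ | $B$ |
|---|---|---|---|---|
| $t_1$ | 1 | 1 | $a$ | $b'$ |
| $t_2$ | 1 | 2 | $a$ | $b$ |
| $t_3$ | 2 | 2 | $a'$ | $b$ |

The first step matches $t_1[B]$ with $t_2[B]$, and $t_2[A]$ with $t_3[A]$. Every choice of values gives a stable instance, and there are four MRIs. The characterization in [3, Proposition 2] predicts just one, in which every tuple has the values $a,b$. It does not account for the guards, which keep the two matchings from spreading. □

## 3. On the Length of the Chase

### 3.1 Dominated cycles

**Definition 3.** An equality cycle is *dominated* if one of its guards contains all the others. □

Among tuples that agree on the largest guard, equalities do travel around the cycle, as observed in [3]. Their pattern can become coarser only polynomially often. This does not yet bound the length of a chase. Between two such events, the rotating pattern may keep producing updates, and these can affect other tuples through the smaller guards.

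The next lemma shows that, for a single column, few of these updates are needed. The others may be refined arbitrarily. In particular they may be omitted, by refining the partition into singletons.

**Lemma 1.** Let $c^0,\dots,c^L$ be columns, where $c^t$ is a $G^t$-update of $c^{t-1}$, and let $S\subseteq\{1,\dots,L\}$ contain $L$. There is $S'\subseteq\{1,\dots,L\}$, with $|S'|\le2n^2|S|$, that has the following property. Whenever $H^t$ refines $G^t$ for all $t$, and $H^t=G^t$ for $t\in S'$, there are columns $d^0=c^0,d^1,\dots,d^L$ such that:

(a) $d^t$ is an $H^t$-update of $d^{t-1}$;

(b) $d^t=c^t$ for $t\in S$;

(c) each $d^t(x)$ is either $c^t(x)$ or an *auxiliary* value. An auxiliary value occurs in no $c^s$, and is written in only one step, to only one block. □

We apply the lemma once to each MD, going backwards around the cycle. The process can stop after one turn, because the blocks of the MD with the largest guard are periodic and can be preserved exactly.

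**Theorem 1.** Let $M$ be a fixed dominated equality cycle of $k$ MDs. Every instance reachable from an instance with $n$ tuples is reachable in $O(n^{2k+1})$ steps. □

### 3.2 Split cycles

**Definition 4.** An equality cycle is *split* if, for some set $Z$ of unchangeable attributes, the distinct nonempty sets among the $X_i\cap Z$ are at least two in number and pairwise incomparable under inclusion. □

The cycle of Example 1 is split, with $Z=\{V,W\}$. No cycle is both split and dominated.

Under a split cycle, the chase can simulate agents that move in lockstep and must avoid each other.

**Definition 5.** A *race* has a finite set of nodes and agents $1,\dots,N$. Agent $j$ has a set $E_j$ of arcs without loops, a start node $s_j$, and two final nodes $\mathit{yes}_j$ and $\mathit{no}_j$. These $3N$ nodes are distinct. Final nodes have no outgoing arcs, and all other nodes have at least one. The only arc leaving $s_j$ belongs to agent $j$ alone.

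A *play* begins at the start nodes. In each round, every agent moves along one of its own arcs, and the resulting positions must be pairwise distinct. We require:

- **(R1)** Whenever an agent is at a final node in a play, either every $j$ is at $\mathit{yes}_j$ or every $j$ is at $\mathit{no}_j$. The play is then a *yes-play* or a *no-play*, respectively.
- **(R2)** There is a no-play. □

**Lemma 2.** Deciding whether a race has a yes-play is PSPACE-hard. There are races of size polynomial in $p$ that have yes-plays, all of length $2^{\Omega(p)}$. □

The lemma uses the standard encoding of a computation by periodically repeated local constraints (cf. [7]). The main difficulty is to make the chase respect the race, since an update may write any value.

We represent each agent by one tuple, which stays in conflict with some other tuple for as long as it moves. Illegal moves either cause expensive changes that cannot be undone, or reduce the number of conflicts. A lost conflict cannot be replaced, and reaching an MRI requires all $N$ of them.

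**Theorem 2.** Let $M$ be a split equality cycle.

(a) $RA_{\mathcal Q_R,M}$ is PSPACE-hard.

(b) For some $\varepsilon>0$, there are arbitrarily large instances $D$ with an MRI that no chase of fewer than $2^{|D|^\varepsilon}$ steps reaches. □

## 4. Resolved Query Answering

Theorem 1 provides short certificates for resolved instances. Without such certificates, a chase can still be followed in polynomial space.

**Proposition 1.** For every equality cycle $M$ and first-order query $\mathcal Q$, the problem $RA_{\mathcal Q,M}$ is in PSPACE. If $M$ is dominated, it is in $\Theta_2^p$. □

It remains to locate the tractable cases. The first part of the next proposition follows the argument of [3].

**Proposition 2.** Let $M$ be an equality cycle. If all its guards are equal, $RA_{\mathcal Q_R,M}$ is in PTIME. Otherwise, it is $\Theta_2^p$-hard. □

Theorem 2 and the two propositions give the classification.

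**Theorem 3.** Let $M$ be an equality cycle that is dominated or split. Then $RA_{\mathcal Q_R,M}$ is:

(a) in PTIME, if all guards are equal;

(b) $\Theta_2^p$-complete, if $M$ is dominated and its guards are not all equal;

(c) PSPACE-complete, if $M$ is not dominated. □

**Corollary 1.** Theorem 3 applies to every equality cycle that satisfies one of the following:

(i) each guard has at most one attribute;

(ii) there are at most two distinct maximal guards;

(iii) any two guards are equal or incomparable;

(iv) there are at most three MDs. □

**Example 2.** Consider MDs that match the phone numbers of people with the same name, and the names of people with the same phone number. The complexity of $RA_{\mathcal Q_R,M}$ depends on the guards as follows:

| Guard of $\mathit{Name}\to\mathit{Phone}$ | Guard of $\mathit{Phone}\to\mathit{Name}$ | Complexity |
|---|---|---|
| City | City | PTIME |
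| City | City, Birthdate | $\Theta_2^p$-complete |
| City | Birthdate | PSPACE-complete |

□

## 5. Conclusions

For equality cycles, the attributes that the chase never changes have a decisive effect on how long it may need to run. Under a dominating guard, every result can be obtained in polynomially many steps. Under split guards, an MRI can encode an exponentially long computation.

The classification is not complete for longer cycles. There are cycles of four MDs that are neither dominated nor split, for example with guards $\{V,W\}$, $\{W,V'\}$, $\{V,V'\}$ and $\{V\}$. For them we have proved only $\Theta_2^p$-hardness and membership in PSPACE. We also leave open whether Theorem 1 extends to overlapping RHSs or to other similarity relations.

## Appendix A. Auxiliary Results and Proofs

### Proof of Lemma 1

Cutting the sequence at the elements of $S$, we may assume that $S=\{L\}$.

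**Last writes.** Let $f^0=c^0$, and let $f^t$ be the $G^t$-update of $f^{t-1}$ that gives each nonconstant block its own, previously unused value. Call $(t,B)$ a *write* if $B\in G^t$ and $f^{t-1}$ is not constant on $B$. It is a *last write* if some element of $B$ belongs to no later write. There are at most $n$ last writes.

A class of $\ker f^t$ is either a block written at time $t$, or a union of unwritten blocks inside one class of $\ker f^{t-1}$. By induction, $\ker f^t$ refines $\ker c^t$.

We next define the sets $K^t$ on which $d^t$ will equal $c^t$. Put $K^0=T$. Let $K^t$ be the union of the blocks $B\in G^t$ such that

- $(t,B)$ is a last write, or
- $B\subseteq K^{t-1}$ and $c^{t-1}$ is constant on $B$.

By induction, $K^t$ is a union of classes of $\ker f^t$, and membership changes only in writes. Indeed, an unwritten block lies in one class of $\ker f^{t-1}$. It is therefore inside or outside $K^{t-1}$, the column $c^{t-1}$ is constant on it, and it keeps its status. It follows that $K^L=T$.

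Elements enter $K^t$ only in last writes, so there are at most $n^2$ entries. Since $K^0=K^L$, there are at most $n^2$ exits.

**The set $S'$.** For each last write $(t,B)$, put $C_t=B$. For $s=t-1,\dots,1$, let $C_s$ be the union of the blocks of $G^s$ that meet $C_{s+1}$. Put into $S'$ the time $t$ and the at most $n-1$ times $s$ with $C_s\ne C_{s+1}$. Also put into $S'$ all times at which an exit occurs. Then $|S'|\le2n^2$.

For $s<t$, the set $C_s$ contains at least two blocks of $G^s$. To see this, note that $f^{t-1}$ is not constant on $C_t$. If $f^s$ is not constant on $C_{s+1}$, then $C_s$ is not a single block of $G^s$. Moreover, $f^{s-1}$ is not constant on $C_s$, for otherwise step $s$ would leave $C_s$ unchanged. Downward induction gives the assertion.

**The columns $d^t$.** At time $t$, consider a block $B\in H^t$ on which $d^{t-1}$ is not constant. If $(t,B)$ is a last write, give $B$ its value in $c^t$. Otherwise give it a new auxiliary value. This ensures (a).

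For a last write $(t,B)$ and $1\le s\le t$, we claim:
$$d^{s-1}\text{ is not equal to a single auxiliary value throughout }C_s.\tag{1}$$
This is clear for $s=1$. Suppose that $s<t$ and $d^s$ has the auxiliary value $\alpha$ throughout $C_{s+1}$. The set $C_s$ is a union of at least two blocks of $H^s$. Each of them meets $C_{s+1}$, because either $C_s=C_{s+1}$ or $H^s=G^s$. Hence $d^s$ equals $\alpha$ throughout $C_s$.

A value that is auxiliary and written at time $s$ occupies just one block. So none of these blocks was rewritten at time $s$, and $d^{s-1}$ already equals $\alpha$ on $C_s$. This proves (1) by induction.

Finally, we show by induction that $d^t=c^t$ on $K^t$, and that $d^t$ is auxiliary elsewhere. Let $B\in G^t$.

- Suppose $(t,B)$ is a last write, so that $B\in H^t$. If $d^{t-1}$ is not constant on $B$, the block receives its value in $c^t$. Otherwise its value is not auxiliary, by (1). Then $B\subseteq K^{t-1}$, both columns have that value on $B$, and both keep it.
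- Suppose $B\subseteq K^t$ by the second condition. Again both columns have the same constant value on $B$, and keep it.
- Suppose $B\cap K^t=\emptyset$. If $B$ misses $K^{t-1}$, its values remain auxiliary. Otherwise an exit occurs, so $B\in H^t$. On $B$, the column $d^{t-1}$ either has both auxiliary and other values, or equals the nonconstant column $c^{t-1}$. Thus $B$ receives an auxiliary value.

This proves (c). Since $K^L=T$, it also proves (b). □

### Proof of Theorem 1

Assume that $X_0$ contains all guards, so that $\Gamma_0$ refines every $\Gamma_i$. For an instance $D$, let $P_i(D)=\Gamma_0\wedge\ker A_i$. If a step leads from $D$ to $D'$, then $P_i(D)$ refines $P_{i+1}(D')$, by (P).

Call the step *quiet* if these partitions are equal for all $i$. The total number of blocks in $P_0,\dots,P_{k-1}$ never increases, and decreases in each step that is not quiet. So fewer than $kn$ steps are not quiet. It suffices to shorten a sequence of quiet steps $D_0,\dots,D_{L+k}$, with $L\ge k$, to length $O(n^{2k})$.

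**Shifting time.** For $0\le i\le k$ and $0\le t\le L$, let $c_i^t$ be the column $A_i$ of $D_{t+i}$, where $A_k=A_0$. For $i,t\ge1$, the column $c_i^t$ is a $G_i^t$-update of $c_i^{t-1}$, where
$$G_i^t=\Gamma_{i-1}\wedge\ker c_{i-1}^t.$$
The columns in $F_{i-1}$ are indexed in the same way as $A_i$, and are updated by the same partitions.

Since the steps are quiet, $Q^t:=\Gamma_0\wedge\ker c_i^t$ does not depend on $i$, and has period $k$ in $t$. We extend it periodically. Note that $G_1^t=Q^t$. Furthermore,
$$\text{no block of }Q^{t-1}\text{ contains two blocks of }Q^t.\tag{2}$$
Otherwise both blocks would keep their common value in the update from $c_1^{t-1}$ to $c_1^t$. They would then lie in one block of $\Gamma_0\wedge\ker c_1^t=Q^t$.

**Selecting times.** Put $S_k=\{L\}$. For $i=k,\dots,1$, apply Lemma 1 with the set $S_i$ to every column in the RHS of $m_{i-1}$. Let $S_{i-1}$ be the union of $S_i$ and the resulting sets. Then $|S_0|=O(n^{2k})$.

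Add at most $k-1$ times in each gap of $S_0\cup\{0\}$, so that every omitted interval has length divisible by $k$. We obtain $E=\{t_1<\dots<t_p\}$, with
$$p=O(n^{2k}),\qquad t_p=L,\qquad t_j\equiv j\pmod k.$$
Put $t_0=0$. For $t=t_j\in E$, write $t^-=t_{j-1}$.

Define columns $d_i^t$ by Lemma 1, successively for $i=1,\dots,k$. For $t\notin E$, let $H_i^t$ be the partition into singletons, so that nothing changes. For $t\in E$, let
$$H_1^t=Q^t,\qquad H_i^t=G_i^t\wedge\ker d_{i-1}^t\quad(i\ge2).$$
The lemma applies, because $d_{i-1}^t=c_{i-1}^t$ for $i\ge2$ and $t\in S_{i-1}$. Treat the columns in $F_{i-1}$ in the same way.

By Lemma 1(c), for $t\in E$ each class of $\ker d_i^t$ is of one of two kinds:

- It is *current* if its value is not auxiliary, or was written at time $t$. Then $c_i^t$ is constant on it.
- It is *old* otherwise. Then $t^-\ge1$, and $d_i^{t^-}$ already has that value on the whole class.

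**Claim 1.** For $i\ge2$ and $t\in E$, the column $d_i^t$ is a $(\Gamma_{i-1}\wedge\ker d_{i-1}^t)$-update of $d_i^{t^-}$. The same holds for the columns in $F_{i-1}$.

We use induction on $t$. Let $B$ be a block of this partition. If $B$ lies in a current class, it is a block of $H_i^t$, and there is nothing to prove. If it lies in an old class, it is contained in a block of $\Gamma_{i-1}\wedge\ker d_{i-1}^{t^-}$. By induction, $d_i^{t^-}$ is constant on $B$. Thus the blocks of $H_i^t$ inside $B$ are all unchanged, as required.

**Claim 2.** For $1\le i\le k$ and $t\in E\cup\{0\}$, we have $\Gamma_0\wedge\ker d_i^t=Q^t$.

We use induction on $i$, and then on $t$. The case $t=0$ is clear. For $t\in E$, the induction hypothesis gives $\Gamma_0\wedge H_i^t=Q^t$; for $i=1$ this holds by definition. So $d_i^t$ is constant on the blocks of $Q^t$.

Suppose that two such blocks lie in one block of $\Gamma_0$ and in one class of $\ker d_i^t$. If the class is current, they agree in $c_i^t$, and so coincide. If it is old, they lie in one block of $\Gamma_0\wedge\ker d_i^{t^-}=Q^{t^-}=Q^{t-1}$. They then coincide by (2).

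**The short chase.** Define $D'_0,\dots,D'_{p+k}$ as follows. For $1\le i\le k$, the column $A_i$ of $D'_s$ is

- that of $D_s$, if $s\le i$;
- $d_i^{t_{s-i}}$, if $i\le s\le p+i$;
- that of $D_{s+L-p}$, if $s\ge p+i$.

The cases agree where they overlap. Define the columns in $F_{i-1}$ likewise. Then $D'_0=D_0$ and $D'_{p+k}=D_{L+k}$.

For $m_1,\dots,m_{k-1}$, each update is either taken from the original chase or justified by Claim 1. By Claim 2 and periodicity, the blocks of $m_0$ in $D'_s$ are those of $Q^s$. By construction, its RHS columns undergo a $Q^s$-update in the next step. Hence the new sequence is a chase. □

### Proof of Lemma 2

Take a deterministic Turing machine whose configurations on the given input are words of length $p$, bordered by a fixed symbol. We may assume that its accepting configuration is unique and is its own successor. The *window* at position $i$ consists of the symbols at $i-1,i,i+1$. It determines the next symbol at $i$.

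There are agents $(i,0)$ and $(i,1)$ for $1\le i\le p$, forming two *banks*. Each agent holds a value, which is a window, *yes* or *no*. Initially, both banks hold the windows of the initial configuration.

The agents follow a cyclic list of instructions, one per round. A node $(j,\alpha,\phi)$ represents agent $j$ holding $\alpha$ at instruction $\phi$. Its arcs lead to instruction $\phi+1$. There are two kinds of instruction:

- A *choice* lets each agent change its value in specified ways, with at least one option for each value.
- A *test* leaves all values unchanged, and identifies two nodes $(j,\alpha,\phi)$ and $(j',\beta,\phi)$, where $j\ne j'$. Each agent keeps its own arcs. The test forbids $j$ to hold $\alpha$ while $j'$ holds $\beta$.

The list has four parts.

1. The agents of bank 1 choose arbitrary windows with the correct border symbols. Tests force these to describe the successor of the configuration in bank 0. Pairwise tests suffice, since each symbol depends on one window of bank 0.
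2. The same is done with the banks exchanged.
3. Each agent may keep its value or choose *no*. It may choose *yes* if its window agrees with the accepting configuration. Tests force all agents to choose *yes* if one does, and likewise for *no*.
4. At one further instruction, the nodes with values *yes* and *no* are final. All other values are kept.

Add a separate start node for each agent. Conditions (R1) and (R2) hold, and a yes-play exists exactly when the machine accepts. Such a play simulates the whole computation. A machine that runs a binary counter before accepting gives the second assertion. □

### Proof of Theorem 2

Fix $Z$ as in Definition 4. Given a race, we construct an instance $D$ in polynomial time. All attributes outside $Z\cup\{A_0,\dots,A_{k-1}\}$ are constant. A *conflict* for $m_i$ is a block of $m_i$ on which $A_{i+1}$ is not constant.

**Lines and levels.** Call $m_i$ *global* if $X_i\cap Z=\emptyset$. Otherwise, its *type* is $X_i\cap Z$. For a type $Y$, a *$Y$-line* is a class of tuples that agree on $Y$. The blocks of an MD of type $Y$ lie inside $Y$-lines.

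To *place* a tuple on a $Y$-line, we give it the values of that line on $Y$, and new values on $Z\setminus Y$. Since the types are incomparable, all its other lines are then new.

Cut the cycle before each nonglobal MD whose type differs from that of the preceding nonglobal MD. After renumbering, the cuts are at
$$0=b_0<b_1<\dots<b_r=k,\qquad r\ge2.$$
*Level $h$* consists of the $m_i$ with $b_{h-1}\le i<b_h$. Its first MD has some type $Y_h$, and its other MDs have that type or are global. We have $Y_h\ne Y_{h+1}$, where $Y_{r+1}=Y_1$.

**The instance.** There are five kinds of tuple. Each sink, anchor and probe has its own constant as a *name*. It has this name on every $A_i$, unless stated otherwise.

1. *Movers* $y_1,\dots,y_N$ are placed on one $Y_r$-line, the *main line*. The other lines of the movers are *private*. The main line and the private lines are *open*. All other lines are *closed*.

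2. *Sinks* $f_1,\dots,f_N$ have new values on all of $Z$.

3. For each node $q$, an *anchor* $[q]$ of level $r$ is placed on the main line. For each agent $j$ and $h<r$, an anchor $[j,q,h]$ of level $h$ is placed on the $Y_h$-line of $y_j$. Write $[j,q,r]=[q]$.

   For $h<r$, the *successor* of $[j,q,h]$ is $[j,q,h+1]$. The successors of $[q]$ are the anchors $[j,q',1]$ with $(q,q')\in E_j$. If $q$ is a final node of agent $j$, the only successor of $[q]$ is $f_j$. An anchor of level $h$ has the name of a successor on $A_{b_h}$.

4. Each anchor on a private line has a *clone*, with the same values on all $A_i$. The clones belonging to one private line are placed together on that line, so that they agree on all of $Z$.

5. For $1\le h\le r$, the *candidates at $b_h$* are the sinks and the anchors on open $Y_{h+1}$-lines. Let $m_s,\dots,m_{b_h-1}$ be the maximal, possibly empty, run of global MDs at the end of level $h$. A *probe* of a candidate has the candidate's name on $A_s,\dots,A_{b_h}$.

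   For each anchor $z$ of level $h$, place on its $Y_{h+1}$-line a probe of every candidate that is not a successor of $z$. On one additional new $Y_{h+1}$-line, place probes of all candidates.

Put $w=kN$. Each anchor $[q]$ is included in $w$ *copies* for each of its successors, with that successor's name on $A_0$. Every other tuple, except the movers, is included in $w$ identical copies. In any chase, all copies of a tuple agree from the first step on. We usually treat them as one tuple.

For $m_i$ in level $h$, write $z_i(j,q)=[j,q,h]$. Let $\bar a_j(q)$ be the tuple with the $Z$-values of $y_j$ and with
$$A_0=f_j,\qquad A_i=z_i(j,q)\quad(1\le i<k).$$
Initially, $y_j$ has the values $\bar a_j(s_j)$. This completes $D$.

By construction, two tuples on a closed line that are not copies of each other differ on every $A_i$. On an open line or at a global MD, a block in $D$ consists of one tuple, possibly with its copies, its clone, its probes or a mover. They agree on the next attribute, with one exception. The copies of an anchor $[q]$, with $q$ not final, may form a conflict for $m_{k-1}$, together with $y_j$ if $q=s_j$.

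If all conflicts are for $m_i$, a step changes only $A_{i+1}$, and afterwards all conflicts are for $m_{i+1}$. Thus, in any chase $D=D_0,D_1,\dots$, the conflicts of $D_t$ are for $m_{t-1}$. After the first step, we group the steps into *laps*, each treating $m_0,\dots,m_{k-1}$ in order.

**Claim 1.** Every yes-play or no-play yields a resolved instance in which each $y_j$ is $\bar a_j(q_j)$, where $q_j$ is its final node. The other tuples are unchanged, except that the copies of each $[q]$ agree on one successor.

In the first step, give each conflict the name of a successor of its anchor. Suppose that agent $j$ moves to $q$ in round $\rho$. Then $y_j$ begins lap $\rho$ with $A_0=[j,q,1]$. At $m_i$ it is in a block with $z_i(j,q)$. The block contains no other mover, because the agents' positions are distinct.

For $i<k-1$, write the anchor's value of $A_{i+1}$. At $m_{k-1}$, the mover still has $A_0=[j,q,1]$. This is not a successor of $[q]$, since there are no loops. So the block is a conflict, and we write the successor prescribed by the play. At a final node we write $f_j$, after which no conflict remains. This proves the claim.

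Call a resolved instance *cheap* if every tuple other than a mover has the original values of one of its copies.

**Claim 2.** The MRIs are exactly the cheap resolved instances in which $y_j[A_0]=f_j$ for all $j$.

In all cheap instances, the tuples other than movers contribute the same cost $C$. In any other resolved instance, they contribute at least $C+w$. By (R2) and Claim 1, some resolved instance has cost at most $C+N(k-1)<C+w$. So every MRI is cheap.

In a cheap instance, no mover has its original value on any $A_i$ with $1\le i<k$. Indeed, suppose that $y_j[A_i]=z_i(j,s_j)$. Stability forces $y_j$ to agree with the successive anchors on the following attributes. After a full turn, this gives $y_j[A_i]=z_i(j,q)$, where $(s_j,q)$ is the unique arc leaving $s_j$. That is a contradiction.

The minimum cost is therefore $C+N(k-1)$, and it is attained exactly as claimed.

From now on, fix a chase that ends in an MRI. Extend it by repeating its last instance.

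**Claim 3.** No conflict occurs on a closed line. Moreover, at all times:

(a) Distinct candidates at $b_h$ differ on $A_{b_h}$.

(b) If an anchor $z$ of level $h$ agrees on $A_{b_h}$ with a candidate at $b_h$, that candidate is a successor of $z$.

(c) If $m_i$ has the type of a private line, distinct anchors on that line differ on $A_i$. Each agrees with its clone on $A_i$ and $A_{i+1}$.

Suppose that a closed line has a conflict for an MD $m_i$ of its type, and consider the last one. Copies can disagree on an RHS only for $m_{k-1}$, and only for anchors $[q]$, whose $Y_r$-line is open. So the conflict contains two tuples that are not copies of each other. They agree on $A_{i+1}$ from then on. Their original values differ, which contradicts cheapness.

For (a) and (b), let $s$ be as in the definition of probes. The MD $m_{s-1}$ has type $Y_h$. The $Y_h$-lines of a candidate and of its probes are closed, so their common value of $A_s$ never changes. They initially agree on $A_s,\dots,A_{b_h}$, and the MDs in between are global. By (P), they agree on these attributes at all times.

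A violation of (a) would now give a conflict on the additional line of probes. A violation of (b) would give one on the $Y_{h+1}$-line of $z$. Both lines are closed.

For (c), let $m_s,\dots,m_{e-1}$ be the maximal cyclic run containing $m_i$ whose MDs are global or have the type of $m_i$. The MDs $m_{s-1}$ and $m_e$ have other types. As above, an anchor and its clone always agree on $A_s,\dots,A_e$. If two anchors on the private line agreed on $A_i$, they would later agree on $A_e$, by (P). Their clones would then be in conflict on a closed line. This proves the claim.

By (c), clones can be ignored when we describe conflicts on open lines.

**Claim 4.** From the first lap on, the number of conflicts does not increase from the first MD of a level to the first MD of the next level. It also does not increase in any step within level $r$.

Every conflict of $D_{t+1}$ meets a conflict of $D_t$. Otherwise none of its tuples changed, and it would have been part of a conflict for the same MD in $D_t$.

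The members of a conflict of $D_t$ all receive the same value. They therefore meet at most one conflict of $D_{t+1}$ in each of these cases:

- The next MD is global.
- The next MD has type $Y_r$, since only one $Y_r$-line is open.
- The next MD begins a level of another type. Each conflict then contains an anchor, and Claim 3(a) applies.

In these cases the number of conflicts does not increase.

It remains to consider a level of type different from $Y_r$. Let $m_b$ be its first MD, and $m_i$ a later MD of the same type in that level. By Claim 3(c), each private line has at most one conflict for either MD, consisting of its mover and one anchor.

Suppose that the line of $y_j$ has no conflict for $m_b$ in the present lap. Let $z$ be the anchor in its most recent such conflict, or $z_b(j,s_j)$ if there was none. The tuples $y_j$ and $z$ have agreed on $A_{b+1}$ ever since that conflict was resolved, or since the beginning. By (P), together with the initial values in the latter case, they agree on both $A_i$ and $A_{i+1}$ when $m_i$ is treated. So the line has no conflict for $m_i$.

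Hence the last nonglobal MD of the level has no more conflicts than the first. The remaining steps are covered by the three cases above. This proves the claim.

Say that a conflict for $m_{k-1}$ is *absorbed* by $f_j$ if, after its update, it agrees with $f_j$ on $A_0$.

**Claim 5.** Some lap has an absorption. Up to and including the first such lap, there are exactly $N$ conflicts at the first MD of every level, and at $m_{k-1}$.

By Claim 3(a), a conflict is absorbed by at most one sink, and an absorbed conflict meets no conflict of the next instance. Thus, in the counting of Claim 4, each absorption removes one conflict.

Every sink absorbs some conflict. This is immediate if $f_j$ ever belongs to a conflict for $m_{k-1}$. Otherwise, $f_j$ keeps its name on $A_0$. The mover $y_j$ belongs to such a conflict in the first step. By Claim 2, the last such conflict containing $y_j$ receives the value $f_j$, and is absorbed.

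No absorption occurs in the first step, by Claim 3(b), since each initial conflict contains the anchor of a node that is not final. The first lap begins with at most $N$ conflicts, one for each private $Y_1$-line. At least $N$ are absorbed later. Claim 4 now gives the assertion.

**Recovering the play.** Let $\ell$ be the first lap with an absorption. Consider the first MD of a level in one of the laps $1,\dots,\ell$. By Claim 3(a), each of its $N$ conflicts contains at most one anchor, and hence contains a mover. So each consists of exactly one mover and one anchor.

By (P), this mover and anchor agree on the next attribute after each step of the level. By Claim 3(b), the anchor that the mover meets in the next level is a successor of this one. The same argument applies to $y_j$ and $[s_j]$ after the first step.

Consequently, in each lap $y_j$ meets the anchors $[j,q,1],\dots,[j,q,r]$ for some node $q$, and these nodes follow arcs of $E_j$. Different movers meet different anchors $[q]$. The first $\ell$ laps thus describe a play.

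In lap $\ell$, every conflict within level $r$ contains a mover and its anchor $[q]$. This follows by induction along the level: a conflict meets a conflict of the preceding step, and then contains all members of that conflict on the main line.

One of these conflicts is absorbed. By Claim 3(b), its node is final. By (R1), the play is a yes-play or a no-play. After this lap, each mover agrees on $A_0$ with the anchor of a final node. By Claim 3(b), no conflict remains, and the instance is stable.

For $1\le i<k$, the column $A_i$ has not changed since $m_i$ was treated in lap $\ell$. Since the instance is cheap, $y_1$ therefore ends as $\bar a_1(\mathit{yes}_1)$ or $\bar a_1(\mathit{no}_1)$, according to the play.

Conversely, each yes-play or no-play yields an MRI, by Claims 1 and 2. No other tuple has the $Z$-values of $y_1$. Hence
$$\bar a_1(\mathit{no}_1)\text{ is a resolved answer to }\mathcal Q_R\iff\text{the race has no yes-play}.$$
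Part (a) follows from Lemma 2, since PSPACE is closed under complement.

Finally, any chase reaching an MRI that contains $\bar a_1(\mathit{yes}_1)$ describes a yes-play, with one lap per round. The second assertion of Lemma 2 gives (b). □

### Proof of Proposition 1

Let $D$ have $m$ positions. Fix $2m$ values that occur neither in $D$ nor in $\mathcal Q[\bar a]$. Two consecutive instances of a chase contain at most $2m$ values. We can therefore rename values step by step, fixing those of $D$ and $\mathcal Q[\bar a]$, so that all other values come from this pool.

The last instance is replaced by an isomorphic one, with the same cost and the same truth value of $\mathcal Q[\bar a]$. Reachability among these instances is decidable in polynomial space, by Savitch's theorem. Enumerating them gives the minimum cost and decides the query.

If $M$ is dominated, Theorem 1 puts two questions in NP: whether there is a resolved instance of cost at most $c$, and whether there is one that also falsifies $\mathcal Q[\bar a]$. Binary search finds the minimum cost with logarithmically many queries. One further query decides the problem. □

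### Proof of Proposition 2

We use the following consequence of (P) and stability:

> $(*)$ If two tuples agree on all guards, and at some time on some $A_i$, then they agree on all changeable attributes in the resulting resolved instance.

**Equal guards.** Join two tuples of $D$ if they agree on the guard and on some $A_i$. By $(*)$, each connected component is constant on every changeable attribute in every resolved instance.

For each component and changeable attribute, choose a most frequent original value. Run the chase, always writing the chosen values. Different components with the same guard values never share a value of any $A_i$, so all blocks stay inside components. Each step from an unstable instance increases the number of positions holding their chosen value. The chase therefore ends, with the chosen values everywhere.

These instances are exactly the MRIs. The choices for different components are independent. So $\bar a$ is a resolved answer exactly when some component yields it under all its choices. This requires unique most frequent values in that component, and can be checked in polynomial time.

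**Unequal guards.** Deciding whether a given vertex belongs to some minimum vertex cover is $\Theta_2^p$-complete [5]. By complementation, so is deciding whether it belongs to every maximum independent set. We reduce from the latter problem.

Choose an attribute $V$ that belongs to some guards but not to all. Let $m_a,\dots,m_{b-1}$ be a maximal cyclic run of MDs whose guards omit $V$. Then $V\in X_{a-1}\cap X_b$. Make all attributes other than $V$ and the $A_i$ constant.

For each edge $\{x,y\}$, create two *pairs* of tuples. Each pair has its own value of $V$. One member has $x$ on all $A_i$, and the other has $y$.

For each vertex $x$, put $d_x=2\deg(x)$, and create $d_x+1$ *single* tuples, each with its own value of $V$. They have a new constant $0$ on $A_b$, and $x$ on the other $A_i$. Their values of $A_a$ can never change.

In a resolved instance, all tuples with $A_a=x$ have a common value of $A_b$. Let $I$ be the set of vertices for which this value is $0$. The single tuples of a vertex $x\notin I$ cost at least $d_x+1$.

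A pair for an edge $e$ costs at least $|e\cap I|$, and at least 3 if $e\subseteq I$. There are two cases:

- If its members never agree on any $A_i$, their values of $A_a$ are unchanged. Each vertex in $e\cap I$ then causes a change on $A_b$, and $e\not\subseteq I$.
- Otherwise, they end up equal by $(*)$, at cost at least $k\ge2$. Cost 2 would require their common values on both $A_a$ and $A_b$ to lie in $e$. This is impossible when $e\subseteq I$.

Let $e(I)$ be the number of edges inside $I$. The total cost is at least
$$\sum_x(d_x+1)-|I|+2e(I).$$
Since $|I|-e(I)$ is at most the independence number, this expression is minimized exactly by the maximum independent sets. For each such set, the bound is attained in one step, by writing $0$ for its vertices and $x$ for every other vertex $x$.

Thus the sets $I$ arising from MRIs are exactly the maximum independent sets. In an MRI the bound is tight, so the single tuples of vertices in $I$ are unchanged. A single tuple of $x$ is therefore a resolved answer exactly when $x$ belongs to every maximum independent set. □

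### Proof of Corollary 1

Suppose that the cycle is not dominated, so that it has at least two distinct maximal guards.

In cases (i) and (ii), choose two of them, $X$ and $X'$. Let $Z$ consist of one attribute of $X\setminus X'$ and one of $X'\setminus X$. No guard contains both attributes, so the cycle is split.

In case (iii), let $Z$ be the union of the guards. In case (iv), either (ii) or (iii) holds. □
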